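# The Price of Redundant Actions in Model-based Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy adaptation reproduces the state trajectories of a source policy in an unknown target environment. With $n$-dimensional target actions, the guarantee of Song et al. (2020) decays as $T^{-1/(2n+2)}$. Their adaptability assumption covers every source action, but their proof uses only one per state. We ask what the others are worth. We show that if the source policy randomizes over $m$ dimensions, the cost of exploration is governed by the redundancy $k=n-m$. For Lipschitz dynamics the optimal rate is $T^{-1/(k+2)}$, which is parametric when the two action spaces have equal dimension. We then determine the minimax exponent for every Hölder smoothness $\beta\ge1$. When actions act through $m\ge2$ coordinates, such as joint torques, the sample complexity for accuracy $\alpha$ is proportional to $\alpha^{-q}$, with

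$$q=2+(k+1)\Big(\frac1\beta-\frac1{k+2-\beta}\Big)$$

for $\beta\le 1+k/2$, and $q=2$ beyond that threshold. The upper and lower bounds match up to a logarithmic factor.

## 1. Introduction

A policy trained in one environment can often be reused in another by changing its actions so that they have the same effects. Song et al. (2020) formalized this idea in Policy Adaptation with Data Aggregation (PADA). The algorithm learns a model of the target and, at each state, picks the action whose predicted transition is closest to that of the source policy. Its guarantee deteriorates quickly with the action dimension. For a worst-case deterministic source policy, some deterioration is unavoidable, because the matching action can hide in any small cell of the action cube.

The adaptability assumption behind PADA promises more than one matching action. It says that the target can imitate *every* source action. An $m$-dimensional family of transitions cannot hide in one small cell. We therefore ask how fast adaptation can be when the source policy uses such a family, for example because it adds noise to its actions.

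A packing argument gives a first answer, in which $n$ is replaced by $n-m$. This is optimal when the target can produce effects outside the $m$-dimensional family of the source. It is no longer optimal when the effect space itself has dimension $m$, as when $n$ tendons drive $m$ joints. In that case, a small perturbation of a model creates new reachable effects only near the *boundary* of the model's reachable set. The question becomes how complicated the boundary of the image of a smooth map can be, and how many different actions lead near it. We prove a sharp bound on this quantity and turn it into an exploration rule. The parametric rate appears at smoothness $1+k/2$, about half of the $k+1$ derivatives required by Sard's theorem.

Sections 2 and 3 cover earlier work and notation. Section 4 gives the algorithm and its guarantee, Section 5 the exploration rule, and Section 6 the lower bound. All proofs are in the appendices.

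## 2. Related Work

**Policy Adaptation and Imitation.** One-step matching goes back at least to Christiano et al. (2016). Song et al. (2020) analyzed it through data aggregation (Ross and Bagnell, 2012), and we keep their objective and their greedy policy. Related work studies imitation from observation (Sun et al., 2019; Kidambi et al., 2021), including under mismatched dynamics (Desai et al., 2020). To our knowledge, none of it gives rates in terms of the difference between two action dimensions.

**Continuous-action Bandits.** Optimizing a $\beta$-Hölder function of $n$ variables has minimax error $T^{-1/(2+n/\beta)}$, up to logarithms (Wang et al., 2018; Liu et al., 2021). Zhu and Mineiro (2022) treat continuous actions with contexts and general function classes. This exponent is our special case $m=0$, and we do not claim it as new. Zooming bounds (Kleinberg et al., 2008) improve on it for instances with few near-optimal actions. We make no such assumption on the target, and instead derive a bound on the number of candidate actions. Our reduction to online estimation follows Foster and Rakhlin (2020) and Foster et al. (2021), and uses the tempered posterior of Zhang (2006).

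**Goal Babbling.** Rolf et al. (2010) and Baranes and Oudeyer (2013) observed that redundant robots learn inverse models efficiently by sampling goals rather than motor commands. Our exploration rule is in this spirit.

**Critical Values.** We use the quantitative Sard theorem of Yomdin (1983). Counting the components of typical fibers is an idea of Kronrod and Vitushkin, developed in Yomdin and Comte (2004). The first stage of our main hard instance adapts the rank-one surjection of Kaufman (1979). Our contributions here are the boundary estimate in Lemma 5 and the construction showing that the resulting exponent is sharp.

## 3. Preliminaries

The source and target MDPs share a state space $\mathcal S$, an initial distribution, and a horizon $H$. The target action space is $I=[0,1]^n$. We write $\rho_\pi$ for the law of $(s_0,\dots,s_H)$ under $\pi$ in the target, and $d_\pi$ for the average law of $s_0,\dots,s_{H-1}$. The trajectory law of the source policy in the source is $\rho^{(s)}$. Total variation distance is denoted by $\|\cdot\|$, and $U(A)$ is the uniform distribution on $A$. All maps and tie-breaking rules are measurable.

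For $\beta\ge1$, let $\mathcal H(\beta,L)$ be the usual Hölder ball of maps on $\mathbb R^n$. Derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and the top derivative is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. This ball is convex and its members are Lipschitz. Dyadic cubes are closed dyadic subcubes of $I$. For a subset of Euclidean space, $|A|$ is its Lebesgue measure.

## 4. Policy Adaptation with Redundant Actions

### 4.1 Basic Definitions

An action influences the next state through an *effect* in a normed space $Y$ of dimension $d\le\infty$:

$$f^{(s)}(\cdot|s,b)=\Gamma(\cdot|s,g^{(s)}(s,b)),\qquad f^{(t)}(\cdot|s,a)=\Gamma(\cdot|s,g^{(t)}(s,a)).$$

The learner knows $\Gamma$, $g^{(s)}$ and the stochastic source policy $\pi^{(s)}$, but not $g^{(t)}$. For all effects $y,y'$ produced by the source or by a candidate model, we require

$$\lambda^{-1}|y-y'|\le\|\Gamma(\cdot|s,y)-\Gamma(\cdot|s,y')\|\le\lambda|y-y'|.\tag{1}$$

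There are three natural examples.

- The effect is the next-state distribution itself, so (1) holds with $\lambda=1$. With $\beta=1$, this is the continuous-action setting of Song et al.
- The effect is the bounded mean of a Gaussian transition with fixed nonsingular covariance.
- The effect is a vector of joint torques, and $\Gamma$ is a noisy simulator satisfying (1).

No regularity in the state is required. We write $\mu_s$ for the law of the *requested effect* $y=g^{(s)}(s,b)$, where $b\sim\pi^{(s)}(\cdot|s)$.

### 4.2 Algorithm

Given a model $\hat g$, the greedy policy draws $y\sim\mu_s$ and plays

$$\hat a_y\in\arg\min_{a\in I}|\hat g(s,a)-y|.\tag{2}$$

Algorithm 1 differs from PADA in two ways. It averages models instead of maximizing likelihood, and it allows a non-uniform exploration distribution, specified in Section 5.

> **Algorithm 1.** *Input:* a finite model class $\mathcal G$ and a number of episodes $T$.
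>
> Let $p_1=U(\mathcal G)$. For $e=1,\dots,T$:
>
> 1. Set $\hat g_e=\sum_g p_e(g)g$, and let $\pi_e$ be its greedy policy.
> 2. Draw $h\sim U(\{0,\dots,H-1\})$ and run $\pi_e$ in the target for $h$ steps, reaching $s_e$.
> 3. Draw $a_e$ from the exploration distribution for $(\hat g_e(s_e,\cdot),\mu_{s_e})$, and observe $s'_e$.
> 4. Set $p_{e+1}(g)\propto p_e(g)\sqrt{\gamma_e(g)}$, where $\gamma_e(g)$ is the likelihood of $s'_e$ under $g$.
>
> *Output:* $\hat\pi=\pi_e$ for a uniformly random $e$.

### 4.3 Analysis

The first two assumptions correspond to those of Song et al.

**Assumption 1 (Adaptability).** For each state $s$ and source action $b$, some $a\in I$ satisfies $\|f^{(s)}(\cdot|s,b)-f^{(t)}(\cdot|s,a)\|\le\epsilon_{s,b}$.

**Assumption 2 (Realizability).** We have $g^{(t)}\in\mathcal G$, and $g(s,\cdot)\in\mathcal H(\beta,L)$ for all $g\in\mathcal G$ and all $s$.

**Assumption 3 (Spread).** There is an integer $0\le m\le\min(n,d)$ such that every $\mu_s$ gives mass at most $\kappa r^m$ to every ball of radius $r$.

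**Remark.** Assumption 3 concerns only the source, and it always holds with $m=0$. It holds with $m$ equal to the source action dimension if the source actions have bounded densities and $g^{(s)}(s,\cdot)$ has a Lipschitz inverse, uniformly in $s$. The target map may be non-injective and arbitrarily degenerate.

Let $k=n-m$ and $\bar\beta=\min(\beta,1+k/2)$. Define

$$q=\begin{cases}2+k/\beta,& d>m,\\[2pt] 2+(k+1)\Big(\dfrac1{\bar\beta}-\dfrac1{k+2-\bar\beta}\Big),& d=m\ge2,\\[6pt] \max\{2,\ 1+n/(2\beta)\},& d=m=1.\end{cases}\tag{3}$$

**Theorem 1 (Main Theorem).** *Suppose that Assumptions 1–3 hold, $|\mathcal G|\ge2$ and $T\ge\log|\mathcal G|$. Then Algorithm 1 satisfies*

$$\mathbb E\|\rho_{\hat\pi}-\rho^{(s)}\|\le CH\left[\Big(\frac{\log|\mathcal G|}{T}\Big)^{1/q}+\mathbb E\,\mathbb E_{s\sim d_{\hat\pi},\,b\sim\pi^{(s)}(\cdot|s)}\,\epsilon_{s,b}\right],$$

*where $C$ depends only on $n,m,\beta,L,\lambda,\kappa$.*

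**Corollary (Lipschitz Dynamics).** *Suppose the models are Lipschitz in the action with respect to total variation, and the source transitions have spread $m$ in that metric. Then uniform exploration attains $q=n-m+2$. For $m=n$, the statistical term is $O(H\sqrt{\log|\mathcal G|/T})$.*

This is the first example of Section 4.1 with $\beta=1$.

**Remark.** Fixing the random seed of $\pi^{(s)}$ at each of the $H$ steps makes both $\pi^{(s)}$ and $\hat\pi$ deterministic. The proof gives the same bound for the distance between these deterministic policies, averaged over the seeds. The faster rate therefore also holds for most random perturbations of a deterministic source policy.

## 5. Implementation of the Exploration Step

Fix a state. Write $u=\hat g(s,\cdot)$, $\mu=\mu_s$ and $\alpha=(\log|\mathcal G|/T)^{1/q}\le1$. Let $\nu_{\rm gr}$ be the law of the greedy action (2).

### 5.1 Cases Where Uniform Sampling Suffices

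If $d>m$, take $\nu=U(I)$. Do the same if $d=m\ge2$ and $\bar\beta=1$, since (3) then also equals $2+k/\beta$. If $d=m=1$, take $\nu=\frac12U(I)+\frac12\nu_{\rm gr}$.

### 5.2 Exploring the Boundary of the Reachable Set

In the remaining case, $Y=\mathbb R^m$ with the Euclidean norm, $m\ge2$ and $\bar\beta>1$. After enlarging $L$ by a constant factor, we may replace $\beta$ by $\bar\beta$. We therefore assume $1<\beta\le1+k/2$.

Let $\Lambda$ be the constant of Lemma 2 below. For a dyadic cube $c$ of side $r$, define

$$S_c=\{y\notin u(I):\operatorname{dist}(y,u(c))\le2\Lambda r^\beta\},\qquad J_r(y)=\sum_{c\text{ of side }r}\mathbf 1\{y\in S_c\}.$$

The set $S_c$ contains effects that look unreachable but that $c$ nearly reaches. The number $J_r(y)$ counts the candidate cubes for $y$. For every dyadic cube with $r^\beta\ge\alpha$, set

$$K_r=r^{2\beta}\alpha^{-q},\qquad W_c=r^{-\beta}\,\big|\{y\in S_c:J_r(y)\le K_r\}\big|,\qquad W=\sum_cW_c.$$

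The exploration distribution is

$$\nu=\tfrac12\nu_{\rm gr}+\tfrac12\sum_c\frac{W_c}{W}\,U(c),\tag{4}$$

with $\nu=\nu_{\rm gr}$ if $W=0$. This rule gives up on effects that have too many candidates. The main step of the analysis shows that such effects are rare. Computing (4) requires no target samples.

## 6. Optimality and Comparison with Existing Rates

**Theorem 2 (Lower Bound).** *Fix finite $n,d\ge1$, an integer $0\le m\le\min(n,d)$, and $\beta\ge1$. There are constants $L,\lambda,\kappa,C,c>0$ with the following property. For all integers $D\ge1$ and $T\ge CD$, there are a source problem with $H=1$ and a class $\mathcal G$ with $\log|\mathcal G|\le CD\log(T/D)$ such that:*

1. *every target in $\mathcal G$ satisfies (1) and Assumptions 1–3 with $\epsilon_{s,b}=0$;*
2. *every learner using $T$ episodes has, on some target in $\mathcal G$,*
$$\mathbb E\|\rho_{\hat\pi}-\rho^{(s)}\|\ge c\,(D/T)^{1/q}.$$

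The learner may explore adaptively and output any randomized policy. At a fixed horizon, the dependence of Theorem 1 on $T$ and $\log|\mathcal G|$ is therefore optimal up to a factor $(\log T)^{1/q}$.

The table lists the exponent $q$ in the rate $T^{-1/q}$ for $n=10$ and $m=6$.

| Guarantee | $\beta=1$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|
| Song et al. (2020) | 22 | 22 | 22 |
| Hölder bandit exponent, not using spread | 12 | 7 | 16/3 |
| Theorems 1 and 2, $d>6$ | 6 | 4 | 10/3 |
| Theorems 1 and 2, $d=6$ | 6 | 13/4 | 2 |

## 7. Conclusion

Adaptability of a whole family of source actions makes continuous-action adaptation statistically easier, and (3) gives the exact exponent of the gain. Our results concern these exponents. The constants may grow quickly with the dimensions and as the source noise vanishes. We do not claim optimal dependence on $H$, or that (4) can be computed efficiently in high dimension.

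## Appendix A. Detailed Analysis of Algorithm 1 (Proof of Theorem 1)

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $n,m,\beta,L,\lambda,\kappa$. When $d=m$, we use Euclidean coordinates on $Y$, which changes $L,\lambda,\kappa$ by factors depending only on $m$.

### A.1 Two Standard Lemmas

**Lemma 1 (Accuracy of the Learned Models).**
$$\sum_{e=1}^T\mathbb E|\hat g_e(s_e,a_e)-g^{(t)}(s_e,a_e)|^2\le2\lambda^2\log|\mathcal G|.$$

*Proof.* Let $Z_e=\sum_g\prod_{i<e}\sqrt{\gamma_i(g)/\gamma_i(g^{(t)})}$. Then $Z_1=|\mathcal G|$ and $Z_{T+1}\ge1$. Any two densities satisfy $\int\sqrt{ff'}\le1-\frac12\|f-f'\|^2$. Conditionally on the past and on $(s_e,a_e)$, inequality (1) therefore gives

$$\mathbb E\log\frac{Z_{e+1}}{Z_e}\le\mathbb E\frac{Z_{e+1}}{Z_e}-1\le-\frac1{2\lambda^2}\sum_gp_e(g)\,|g(s_e,a_e)-g^{(t)}(s_e,a_e)|^2.$$

Apply convexity of the squared norm and sum over $e$. ∎

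The next lemma says that an error at one action is visible on a cube around it.

**Lemma 2 (Local Scale).** *There is a constant $\Lambda$ such that, whenever $\delta\in\mathcal H(\beta,2L)$, $a\in I$ and $\delta(a)\ne0$, some dyadic cube $c\ni a$ of side $r$ satisfies*
$$|\delta(a)|\le\Lambda r^\beta\qquad\text{and}\qquad\mathbb E_{U(c)}|\delta|^2\ge r^{2\beta}.$$

*Proof.* By composing with a norming functional of $\delta(a)$, we may assume that $\delta$ is real-valued. Fix $A>2L$ and take the largest dyadic $r$ with $Ar^\beta\le|\delta(a)|$. Then $r<1$ and $|\delta(a)|\le2^\beta Ar^\beta$.

Let $P$ be the Taylor polynomial of $\delta$ at $a$. On a dyadic cube $c\ni a$ of side $r$, we have $|\delta-P|\le C_1r^\beta$. Equivalence of norms on polynomials of bounded degree gives $\|P\|_{L^2(U(c))}\ge c_1|P(a)|$. Hence $\|\delta\|_{L^2(U(c))}\ge(c_1A-C_1)r^\beta$. Choose $A$ with $c_1A-C_1\ge1$ and put $\Lambda=2^\beta A$. ∎

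### A.2 The Boundary of the Reachable Set

This subsection uses the setting of Section 5.2. Call a set or map *tame* if it is semialgebraic with complexity bounded in terms of $n,m,\beta$. We use three published facts.

**(F1)** (van den Dries, 1998, Chapters 3, 4, 6 and 7.) Projections, closures and boundaries of tame sets are tame, and a tame set has $O(1)$ connected components. For nonempty tame $X$, $\dim(\overline X\setminus X)<\dim X$. The boundary of a tame subset of $\mathbb R^p$ has dimension less than $p$. A tame surjection has a tame section. A tame set splits into $O(1)$ tame connected $C^1$ submanifolds, called cells. The cells can be chosen to respect $O(1)$ given tame subsets and to make a given tame map continuous on each cell.

**(F2)** (Yomdin and Comte, 2004, Chapter 5.) A tame set of dimension at most $i$ and diameter at most $R$ is covered by $O((1+R/\omega)^i)$ balls of radius $\omega$.

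**(F3)** (Yomdin, 1983; Yomdin and Comte, 2004, Chapters 7–9.) Let $P:\mathbb R^{n'}\to\mathbb R^p$ be a polynomial map of bounded degree. Consider the points of a ball of radius $R$ at which the ordered singular values of $DP$ are at most $\lambda_1\ge\lambda_2\ge\cdots$. Their image is covered by $O\big(\sum_{i=0}^{\min(n',p)}\lambda_1\cdots\lambda_i(R/\omega)^i\big)$ balls of radius $\omega$.

We first show that most points of $S_c$ can reach $u(c)$ by a short move along a coordinate axis.

**Lemma 3 (Approach Along an Axis).** *Let $c$ have side $r$ and put $\eta=r^\beta$. Then $S_c=X_c\cup S_{c,1}\cup\dots\cup S_{c,m}$, where $|X_c|\lesssim r^{m-2}\eta^2$ and:*

1. *each $y\in S_{c,j}$ differs from some point of $u(c)$ only in coordinate $j$, and by $O(\eta)$;*
2. *each line parallel to axis $j$ meets $S_{c,j}$ in a set of length $O(\eta)$.*

*Proof.* Write $u=P+w$ on $c$, where $P$ is a Taylor polynomial and $|w|\le C_1\eta$. Put $\omega=(2\Lambda+C_1)\eta$. The set $V=P(c)$ is compact and tame, with diameter $O(r)$.

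By (F1), choose a tame section $\sigma:V\to c$ of $P$, and split $V$ into cells on which $\sigma$ is continuous. Refine the cells according to the largest coordinate of the unit normal. Each $(m-1)$-dimensional cell then has an index $j$ such that the $j$-th coordinate of its normal has absolute value at least $1/\sqrt m$ everywhere.

Let $V_1$ be the union of the cells of dimension less than $m$. Let $V_2$ be the union of the cells of dimension at most $m-2$ and the sets $\overline M\setminus M$ over all $(m-1)$-dimensional cells $M$. Let $X_c$ consist of the points of $S_c$ within $\omega'=(2+2\sqrt m)\omega$ of $V_2$. Since $\dim V_2\le m-2$, fact (F2) gives $|X_c|\lesssim r^{m-2}\eta^2$.

Take $y\in S_c\setminus X_c$. The closed ball $B(y,\omega)$ meets $V$, and we claim that it meets $V_1$. Otherwise it lies in a single open cell, since the boundary of an open cell is contained in $V_1$. The map $x\mapsto y-w(\sigma(x))$ then sends the ball continuously into itself. A Brouwer fixed point satisfies $u(\sigma(x))=y$, contradicting $y\notin u(I)$.

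Hence some $x_0\in B(y,\omega)$ lies in an $(m-1)$-dimensional cell $M$, say of index $j$. Let $\Pi$ delete coordinate $j$. On $M$, the map $\Pi$ is a local diffeomorphism that shrinks tangent vectors by a factor of at most $\sqrt m$. Moreover, $M\cap B(y,\omega')$ is compact, because $y\notin X_c$. Every radial segment of $B(\Pi x_0,2\omega)$ therefore lifts to a path in $M$ from $x_0$ of length at most $2\sqrt m\,\omega$. These lifts define a continuous right inverse $\varphi:B(\Pi x_0,2\omega)\to M$ of $\Pi$.

Apply Brouwer's theorem to $z\mapsto\Pi y-\Pi w(\sigma(\varphi(z)))$ on $B(\Pi y,\omega)$. For a fixed point $z$, the action $a=\sigma(\varphi(z))$ satisfies $\Pi u(a)=\Pi y$ and $|u(a)-y|\le\omega'$. We also have $|\varphi(\Pi y)-y|\le\omega'$.

Define $S_{c,j}$ to be the set of $y\in S_c$ whose centered segment of half-length $\omega'$ in direction $j$ meets both $u(c)$ and a cell of index $j$. We have shown that these sets cover $S_c\setminus X_c$, and property 1 is immediate. A line in direction $j$ is transverse to each cell of index $j$, so by (F1) it meets these cells in $O(1)$ points. This gives property 2. ∎

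Lines in the effect space correspond to fibers of $m-1$ coordinates of $u$. The next lemma controls these fibers.

**Lemma 4 (Typical Fibers).** *Let $v\in\mathcal H(\beta,L)$ take values in $\mathbb R^p$, where $p=m-1$. For each dyadic cube $Q$ of side $R$, there is a set $Z_Q\subset\mathbb R^p$ with $|Z_Q|\lesssim R^{p-1+\beta}$ such that:*

1. *for $z\notin Z_Q$, the set $Q\cap v^{-1}(z)$ has $O(1)$ connected components;*
2. *for dyadic $r\le R$, the dyadic subcubes $c\subset Q$ of side $r$ satisfy*
$$\sum_c|v(c)\cap Z_Q|\lesssim(R/r)^{k+1}R^{p-1+\beta}.$$

*Proof.* Write $v=P+w$ with $P$ a Taylor polynomial. Since $\beta>1$, on $Q$ we have

$$|w|\le C_1R^\beta,\qquad |Dw|\le C_1R^{\beta-1},\qquad |DP|\le C_1.$$

For each face $F$ of $Q$, including $Q$ itself, consider the points of $F$ where the $p$-th singular value of $D(P|_F)$ is at most $C_1R^{\beta-1}$. If $\dim F<p$, take all of $F$. Let $Z^0$ be the image of all these points under $P$.

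By (F3), $Z^0$ is covered by $O(R^{(1-\beta)(p-1)})$ balls of radius $R^\beta$. Let $Z_Q$ and $Z^+$ be its closed neighborhoods of radii $C_1R^\beta$ and $2C_1R^\beta$. Both have measure $O(R^{p-1+\beta})$.

*Part 1.* Fix $z\notin Z_Q$ and let $E_t=\{a\in Q:P(a)+tw(a)=z\}$ for $t\in[0,1]$. Suppose $a\in E_t$ lies in the relative interior of a face $F$. Then $P(a)\notin Z^0$, so $D((P+tw)|_F)$ has rank $p$ at $a$. Solve for $p$ free coordinates of $F$ by the implicit function theorem. This shows that the compact set $\{(a,t):a\in E_t\}$ is locally the product of a convex set and a $t$-interval, compatibly with the coordinate $t$.

The number of components of $E_t$ is consequently locally constant. To see this, cover $E_{t_0}$ by finitely many such charts. For nearby $t$, they cover $E_t$, their slices are connected, and slices that intersect at $t_0$ still intersect. So the number cannot increase. Disjoint neighborhoods of the components of $E_{t_0}$ cover $E_t$ and each meets it, so the number cannot decrease. Thus $E_1$ has as many components as the tame set $E_0$.

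*Part 2.* Pick $a_c\in c$ and put $\omega=C_1\sqrt n\,rR^{\beta-1}$. The set $v(c)-w(a_c)$ lies in the $\omega$-neighborhood of $P(c)$, and $Z_Q-w(a_c)\subset Z^+$. Applying (F2) to $\partial P(c)$ gives

$$|v(c)\cap Z_Q|\le|P(c)\cap Z^+|+O(r^{p-1}\omega).$$

The error terms sum to $O((R/r)^nr^pR^{\beta-1})$, which is the required bound because $n-p=k+1$. By Sard's theorem, almost every fiber of $P$ has dimension at most $k+1$. By (F2), such a fiber meets $O((R/r)^{k+1})$ of the cubes $c$. Hence $\sum_c|P(c)\cap Z^+|\lesssim(R/r)^{k+1}|Z^+|$. ∎

We can now show that few unreachable effects have many candidates. A connected piece of a fiber maps onto an interval. However many cubes the piece crosses, it contributes unreachable effects only near the two endpoints of that interval.

**Lemma 5 (Crowded Effects Are Rare).** *Let $N=k+2$ and $\theta=(N-\beta)/(k+1)$, so that $\frac12<\theta\le1$. For every dyadic $r$ and every $K\ge1$,*

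$$\int_{\mathbb R^m}\min\{1,J_r(y)/K\}\,dy\lesssim r^{2\beta-N}K^{-\theta}.$$

*Proof.* Put $\eta=r^\beta$. The function $\min(1,\cdot)$ is subadditive, so we may treat the pieces from Lemma 3 separately. The sets $X_c$ contribute $O(r^{-n}r^{m-2}\eta^2/K)=O(r^{2\beta-N}/K)$, which suffices.

Fix $j$, and let $v$ be $u$ with coordinate $j$ deleted. By Lemma 3, $S_{c,j}$ lies over $v(c)$ and has sections of length $O(\eta)$. Therefore $\sum_c|S_{c,j}|\lesssim\eta r^{-(k+1)}$. If $r^{k+1}K\ge1$, the contribution of direction $j$ is at most a constant times

$$\eta(r^{k+1}K)^{-1}\le\eta(r^{k+1}K)^{-\theta}=r^{2\beta-N}K^{-\theta}.$$

Otherwise, choose a dyadic $R\in[r,1]$ with $R\le rK^{1/(k+1)}<2R$. For each $z\in v(I)$, start from $I$ and subdivide a cube $Q$ whenever $z\in Z_Q$ and its side exceeds $R$. Each terminal cube is either *regular*, meaning that $z\notin Z_Q$, or has side $R$ and satisfies $z\in Z_Q$. Every dyadic cube of side $r$ lies in one terminal cube.

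*Regular terminal cubes.* Each of these is $I$ or a child of a subdivided cube. By Lemma 4, their number, integrated over $z\in v(I)$, is at most a constant times

$$1+\sum_{\text{dyadic }R'\ge R}(R')^{-n}(R')^{m-2+\beta}\lesssim R^{\beta-N}.$$

For a regular $Q$, the set $A=u_j(Q\cap v^{-1}(z))$ is a union of $O(1)$ intervals. Suppose $y$ lies over $z$ and belongs to $S_{c,j}$ for some $c\subset Q$. Then $y_j$ is within $O(\eta)$ of $A$ by Lemma 3. It is also outside $A$, because $y\notin u(I)$. Such values $y_j$ have total length $O(\eta)$. Bounding the minimum by $1$, regular cubes contribute $O(\eta R^{\beta-N})$.

*Other terminal cubes.* Bound the minimum by its second argument and use part 2 of Lemma 4. The contribution is at most a constant times

$$\frac\eta K\sum_{Q\text{ of side }R}\ \sum_{c\subset Q}|v(c)\cap Z_Q|\lesssim\frac\eta K\,R^{-n}(R/r)^{k+1}R^{m-2+\beta}\le\eta R^{\beta-N}.$$

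Finally, $\eta R^{\beta-N}\lesssim r^{2\beta-N}K^{-\theta}$ by the choice of $R$. ∎

### A.3 From Model Error to Trajectory Error

**Lemma 6 (The Behavior of the Greedy Policy).** *Let $u,g\in\mathcal H(\beta,L)$, let $\mu$ satisfy Assumption 3, and let $\nu$ be as in Section 5. Put $\delta=g-u$ and $\zeta(y)=\operatorname{dist}(y,g(I))$. Then*

$$\mathbb E_{y\sim\mu}|g(\hat a_y)-y|\lesssim\mathbb E_\mu\zeta+\alpha+\alpha^{1-q}\,\mathbb E_\nu|\delta|^2.$$

*Proof.* Let $a_y$ attain $\zeta(y)$, and put $\Delta(y)=\operatorname{dist}(y,u(I))$. Then

$$|g(\hat a_y)-y|\le\Delta(y)+|\delta(\hat a_y)|,\qquad\Delta(y)\le|u(a_y)-y|\le\zeta(y)+|\delta(a_y)|.\tag{5}$$

All sums over $r$ below run over dyadic $r\le1$ with $r^\beta\ge\alpha$.

*Case $\nu=U(I)$, where $q=2+k/\beta$.* Let $a$ be whichever of $a_y,\hat a_y$ has the larger $|\delta|$. If $|\delta(a)|\le\max(\zeta,\Lambda\alpha)$, the error is at most $3\zeta+2\Lambda\alpha$.

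Otherwise, Lemma 2 gives a cube $c\ni a$ with $r^\beta\ge\alpha$. By (5), the error is at most $3\Lambda r^\beta\le3\Lambda r^{-\beta}\mathbb E_{U(c)}|\delta|^2$, and $|u(a)-y|\le2\Lambda r^\beta$. Thus $y$ lies in a ball of radius $O(r)$ determined by $c$. This ball has $\mu$-mass $O(r^m)$. Summing over cubes bounds the expected contribution by a constant times

$$\sum_rr^{-\beta}r^{m-n}\,\mathbb E_{U(I)}|\delta|^2\lesssim\alpha^{-1-k/\beta}\,\mathbb E_\nu|\delta|^2.$$

In the two remaining cases, $\nu\ge\frac12\nu_{\rm gr}$. Since $|\delta|\le\alpha+\alpha^{-1}|\delta|^2$ and $q\ge2$, the term $|\delta(\hat a_y)|$ in (5) satisfies the required bound. It remains to bound $\mathbb E_\mu\Delta$. As $d=m$, Assumption 3 implies that $\mu$ has a density bounded by a constant.

*Case $d=m=1$.* Let $M=\max_I|\delta|$. By (5), $\Delta\le2\zeta+2M\mathbf 1\{0<\Delta\le2M\}$. Since $u(I)$ is an interval, $\mathbb E_\mu\Delta\lesssim\mathbb E_\mu\zeta+M^2$. Lemma 2 gives $\mathbb E_{U(I)}|\delta|^2\gtrsim M^{2+n/\beta}$. So either $M^2\le\alpha$, or

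$$M^2\lesssim\alpha^{-n/(2\beta)}\mathbb E_\nu|\delta|^2\le\alpha^{1-q}\mathbb E_\nu|\delta|^2.$$

*Case of Section 5.2.* Put $\Phi_r=\int\min(1,J_r/K_r)$, and note that $K_r\ge1$. Definition (3) gives $(q-2)\theta=N/\beta-2$. Lemma 5 therefore yields $r^\beta\Phi_r\lesssim\alpha(\alpha/r^\beta)^{q\theta-1}$. Since $q\theta>1$,

$$\sum_rr^\beta\Phi_r\lesssim\alpha,\qquad W\le\sum_rr^{-\beta}K_r\Phi_r\lesssim\alpha^{1-q}.\tag{6}$$

Suppose $\Delta(y)>2\zeta(y)+\Lambda\alpha$. Then $|\delta(a_y)|>\max(\zeta,\Lambda\alpha)$. Lemma 2 and (5) give a cube $c\ni a_y$ with $r^\beta\ge\alpha$ such that

$$y\in S_c,\qquad\Delta(y)\le2\Lambda r^\beta,\qquad\mathbb E_{U(c)}|\delta|^2\ge r^{2\beta}.$$

Consequently, for every $y$,

$$\Delta(y)\lesssim\zeta(y)+\alpha+\sum_rr^\beta\mathbf 1\{J_r(y)>K_r\}+\sum_r\sum_{c\text{ of side }r}r^{-\beta}\mathbf 1\{y\in S_c,\ J_r(y)\le K_r\}\,\mathbb E_{U(c)}|\delta|^2.$$

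Integrate against $\mu$. By (6), the third term gives $O(\alpha)$. The last term gives at most a constant times $\sum_cW_c\mathbb E_{U(c)}|\delta|^2\le2W\,\mathbb E_\nu|\delta|^2$, and (6) applies again. ∎

**Proof of Theorem 1.** Couple the source and target runs by using the same source action and maximally coupling each transition, until the states first differ. As in the trajectory lemma of Song et al., a union bound and (1) give

$$\|\rho_{\pi_e}-\rho^{(s)}\|\le H\lambda\,\mathbb E_{s\sim d_{\pi_e}}\mathbb E_{y\sim\mu_s}|g^{(t)}(s,\hat a_y)-y|.$$

The same coupling works conditionally on the seeds of the source policy, which justifies the last remark of Section 4.3.

Apply Lemma 6 at each state, with $u=\hat g_e(s,\cdot)$ and $g=g^{(t)}(s,\cdot)$. The map $u$ lies in $\mathcal H(\beta,L)$ by convexity. Assumption 1 and (1) give $\zeta\le\lambda\epsilon_{s,b}$. Given the past, the algorithm draws $s_e\sim d_{\pi_e}$ and $a_e\sim\nu$. Averaging over $e$ and using Lemma 1 bounds the remaining terms by a constant times

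$$H\Big(\alpha+\alpha^{1-q}\frac{\log|\mathcal G|}T\Big)=2H\alpha.\qquad∎$$

## Appendix B. Hard Instances (Proof of Theorem 2)

Constants in this appendix depend only on $n,m,d,\beta$. The initial state is uniform on $D$ states. The requested effect is uniform on $B=[0,1]^m\times\{0\}\subset\mathbb R^d$, so Assumption 3 holds. The transitions are

$$\Gamma(\cdot|s,y)=\mathcal N\big((y,\phi(y)),\mathrm{Id}_{d+1}\big)$$

for a known 1-Lipschitz function $\phi$. This gives (1) on bounded sets, with a constant independent of $\phi$. The maps below are smoothly cut off outside $I$.

### B.1 The Parametric Case

If $q=2$, then $m\ge1$. Take $\phi=0$ and $\eta=\sqrt{D/(4T)}$. Independently at each state, choose uniformly between

$$g_\pm(a)=(3a_1-1\pm\eta,\ 3a_2-1,\dots,3a_m-1,\ 0).$$

Both images contain $B$. Under any action distribution, the probabilities that the first coordinate of the next state is negative differ by $\Omega(\eta)$ between the two signs. At least one sign therefore has error $\Omega(\eta)$ at that state.

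Fix the signs at the other states. The KL divergence between the two laws of the data is at most $2\eta^2T/D=1/2$. Pinsker's inequality gives expected error $\Omega(\eta)$ at this state. Since trajectories include the initial state, the trajectory distance is the average of these errors. Here $\log|\mathcal G|=D\log2$.

### B.2 Reduction to Hidden Patches

Suppose now that $q>2$. An *$(\eta,\tau,K)$-family* consists of maps $g_0,\dots,g_K\in\mathcal H(\beta,L)$ and disjoint sets $U_1,\dots,U_K\subset I$ such that:

- $|g_i-g_0|\le\eta\mathbf 1_{U_i}$ on $I$, and $g_i(I)\supset B$, for every $i\ge1$;
- $\mathbb E_{y\sim U(B)}\operatorname{dist}(y,g_0(I))\gtrsim\tau\eta$.

**Lemma 7.** *Given such a family, suppose that $\tau K$ exceeds a sufficiently large constant and $K/\eta^2\ge8T/D$. Let $\mathcal G$ assign one of $g_1,\dots,g_K$ to each initial state, and take $\phi=\operatorname{dist}(\cdot,g_0(I))$. Then every learner has error $\Omega(\tau\eta)$ on some target.*

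*Proof.* Under the source, the last coordinate of the next state is positive with probability at least $\frac12+c_2\tau\eta$. Under $g_i$ and a policy $\pi$, this probability is at most $\frac12+\eta\,\pi(U_i|s)$. The error at $s$ is therefore at least $c_2\tau\eta/2$ outside the event $G_i=\{\hat\pi(U_i|s)>c_2\tau/2\}$. At most $2/(c_2\tau)$ of these events can occur together.

Fix the maps at the other states, and let $\mathbb P_i$ be the law of the interaction when state $s$ uses $g_i$. The state is visited $T/D$ times in expectation, and the $U_i$ are disjoint. The chain rule gives $\sum_{i\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\eta^2T/D$. By Pinsker's inequality,

$$\frac1K\sum_{i=1}^K\mathbb P_i(G_i)\le\frac2{c_2\tau K}+\sqrt{\frac{\eta^2T}{2DK}}\le\frac12.$$

Average over $s$ and over a uniformly random target. ∎

In each case below, we construct families with

$$K/\eta^2\asymp(\tau\eta)^{-q},\qquad\tau K\to\infty,\tag{7}$$

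along a sequence $\eta\to0$ whose successive ratios are bounded. We can then choose $\eta$ with $8T/D\le K/\eta^2\lesssim T/D$. Lemma 7 gives error $\Omega((D/T)^{1/q})$, and $\log|\mathcal G|=D\log K\lesssim D\log(T/D)$, as Theorem 2 requires.

A *bump* on a cube is a rescaled copy of a fixed smooth function with values in $[0,1]$, maximum $1$, and support in the open cube. A bump on a cube of side $r\le1$ has Hölder norm $O(r^{-\beta})$. A sum of functions supported in disjoint open cubes has Hölder norm at most a constant times the largest individual norm.

### B.3 The Cases $d>m$ and $d=m=1$

For $d>m$, take $g_0(a)=(a_1,\dots,a_m,\eta,0,\dots,0)$. Split the cube of the last $k$ action coordinates into $K\asymp\eta^{-k/\beta}$ equal cubes, with bumps $\psi_i$. Obtain $g_i$ by subtracting $\eta\psi_i$ from coordinate $m+1$. This gives (7) with $\tau=1$.

For $d=m=1$, let $g_0$ increase smoothly with $a_1$, from $0$ at $a_1=0$ to the constant $1-\eta$ on $\{a_1\ge1/2\}$. Place $K\asymp\eta^{-n/\beta}$ disjoint cubes of side $\asymp\eta^{1/\beta}$ in that half, and put $g_i=g_0+\eta\psi_i$. The mean distance from $B$ to $g_0(I)$ is $\eta^2/2$. This gives (7) with $\tau=\eta$, since $q>2$ means $n>2\beta$.

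### B.4 The Case $d=m\ge2$

Here $N=k+2>2\beta$. It suffices to construct maps $[0,1]^N\to\mathbb R^2$ and append the identity on the other $m-2$ coordinates. The image of $g_0$ will be a collection of fine combs. Each $g_i$ will fill the gaps between their teeth.

**Stage 1: reaching a coarse grid.** Start with the zero map and the level-$0$ cube $[0,1]^N$. At level $l\ge1$, split each level-$(l-1)$ cube into $2^N$ equal cells, labeled $0,\dots,2^N-1$. Shrink each cell concentrically by the factor $1-(l+1)^{-2}$ to obtain a level-$l$ cube. These factors have product $1/2$, so level-$l$ cubes have side $\asymp2^{-l}$.

On each cell, take a smooth cutoff that is supported in its interior and equals $1$ on the shrunken cube. Multiply it by the label and by $2^{-N\lceil l/2\rceil}$. Add the result to the first output coordinate if $l$ is odd, and to the second if $l$ is even. Level $l$ has Hölder norm $O(2^{-Nl/2}(l^22^l)^\beta)$. These norms are summable because $N>2\beta$.

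Stop after $2l_0$ levels, and put $\ell=2^{-Nl_0}$. The final cubes have side $\asymp\ell^{2/N}$. The map is constant on each of them, and these constants run through $\ell\mathbb Z^2\cap[0,1)^2$. At any action, at most one cutoff lies strictly between $0$ and $1$. Hence at least one output coordinate is always in $\ell\mathbb Z$.

**Stage 2: adding teeth.** Split each final cube into $M=\lceil\ell^{2/N-1/\beta}\rceil^N$ equal subcubes. Their side is $R\asymp\ell^{1/\beta}$. Put $\eta=\ell/M$, so that $R\asymp\eta^{1/(N-\beta)}$.

Use local coordinates $x\in[0,1]^N$ on each subcube. Fix a smooth $\psi$ supported in $(0,1)^N$ and equal to $1$ on $[\frac15,\frac45]^N$. Fix a smooth $\chi$ supported in $[\frac15,\frac45]^N$ and equal to $5x_1-2$ on the *core* $[\frac25,\frac35]^N$. On subcube number $j\in\{0,\dots,M-1\}$, add

$$\big(\ell\chi(x),\ j\eta\psi(x)\big).$$

This addition has Hölder norm $O(\ell/R^\beta)=O(1)$. Call the resulting map $g_0$.

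Within a subcube, the second output coordinate is in $\eta\mathbb Z$ wherever $\chi\ne0$, and the first is in $\ell\mathbb Z\subset\eta\mathbb Z$ wherever $\chi=0$. The whole image of $g_0$ therefore lies on the lines of the grid of mesh $\eta$. Its mean distance from a uniform point of $[0,1]^2$ is $\Omega(\eta)$, so we may take $\tau=1$.

**Stage 3: hiding the patches.** Split $[\frac25,\frac35]^{N-1}$ into $K=\lceil M^{1/\beta}\rceil^{N-1}$ equal cubes, with bumps $\psi_1,\dots,\psi_K$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\frac25,\frac35]$. Obtain $g_i$ from $g_0$ by adding

$$\eta\,\chi_0(x_1)\,\psi_i(x_2,\dots,x_N)$$

to the second output coordinate on every subcube. The supports are disjoint for different $i$. The Hölder norm of the addition is $O(\eta M/R^\beta)=O(1)$.

Consider a final cube with Stage 1 value $(y_1,y_2)$. The map $g_i$ sends the core of its $j$-th subcube onto

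$$[y_1,y_1+\ell]\times[y_2+j\eta,\ y_2+(j+1)\eta].$$

These rectangles tile $[0,1]^2$, so every $g_i$ with $i\ge1$ is exactly adaptable. Finally,

$$K\asymp\big(R/\eta^{1/\beta}\big)^{k+1}\asymp\eta^{-(k+1)\left(\frac1\beta-\frac1{k+2-\beta}\right)}=\eta^{2-q}.$$

Successive values of $l_0$ change $\eta$ by a bounded factor. This establishes (7) and completes the proof of Theorem 2. ∎
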